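# Training Quantum Circuits of Arbitrary Depth: Optimal Shot Complexity at High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many measurement shots are needed to train a quantum circuit with $d$ rotation angles to an $\epsilon$-stationary point that is no worse than its initialization. For $\mathrm{polylog}(1/\epsilon)\le d\le\epsilon^{-1/4}$, the answer is $d^{5/2}\epsilon^{-3}$ up to logarithmic factors. The upper bound transfers Hessian-based variance reduction to circuits and improves on the $d^2\epsilon^{-4}$ guarantee of stochastic coordinate descent. Our main result is the matching lower bound. It holds for every randomized optimizer, even one that can measure derivatives of any order or feed arbitrary states to the observable. The proof hides short keys in high-dimensional forces that the landscape decodes by itself, but that weak measurements do not reveal.

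## 1 Introduction

Let $U(\theta)$ be a quantum circuit with $d$ Pauli rotation angles, let $O$ be an observable with $\|O\|\le1$, and put $F(\theta)=\langle0|U(\theta)^\dagger OU(\theta)|0\rangle$. We study the task of finding $\theta$ such that

$$\|\nabla F(\theta)\|\le\epsilon\quad\text{and}\quad F(\theta)\le F(0).\tag{1}$$

This is a natural goal for a variational quantum algorithm, since global minimization is NP-hard (Bittel and Kliesch, 2021). The second condition prevents the optimizer from simply moving uphill to a barren plateau (McClean et al., 2018).

The optimizer pays for *shots*. Each shot runs the circuit once and returns

$$Y(\theta)\in\{-1,1\}\quad\text{with}\quad \mathbb E\,Y(\theta)=F(\theta).\tag{2}$$

Stochastic gradient guarantees scale as $\epsilon^{-4}$ here. The usual route to $\epsilon^{-3}$ evaluates one random sample at two nearby points (Fang et al., 2018), but measurement randomness cannot be replayed.

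Arjevani et al. (2020) showed, for classical stochastic oracles, that integrating noisy Hessians along the path of the iterates can replace the shared sample. They also showed that higher derivatives do not improve the exponent of $\epsilon$. Circuits fit their setting closely: no sample is ever shared, yet one shot gives an unbiased estimate of any chosen partial derivative of any order. We use this connection to find the optimal number of shots, in both $\epsilon$ and $d$.

### 1.1 Our Contributions

- **An upper bound for all circuits.** Greedy coordinate descent with a Hessian-corrected gradient estimate solves (1) with $\widetilde O(d^{5/2}\epsilon^{-3})$ shots.
- **A matching lower bound.** For $\mathrm{polylog}(1/\epsilon)\le d\le\epsilon^{-1/4}$, every optimizer needs $\widetilde\Omega(d^{5/2}\epsilon^{-3})$ shots.

| Method | Uses Hessians? | Shots |
|---|---|---|
| Random coordinate descent, standard analysis | No | $O(d^2\epsilon^{-4})$ |
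| Algorithm 1 (Theorem 1) | Yes | $\widetilde O(d^{5/2}\epsilon^{-3})$ |
| Any method (Theorem 2) | Any order allowed | $\widetilde\Omega(d^{5/2}\epsilon^{-3})$ |

*Table 1: Shots needed to reach gradient norm $\epsilon$. The lower bound concerns task (1), in the range of $d$ above.*

**The obstacle to a matching lower bound.** We want a chain of about $\sqrt d/\epsilon$ links, each costing as much as a full gradient estimate, about $d^2/\epsilon^2$ shots. Since $F$ is bounded, each link can have length only about $d^{-1/2}$.

The natural construction unlocks a link once the optimizer has located a hidden point in $\mathbb R^d$ to that accuracy. Circuits cannot perform such a test. They satisfy $|\partial_i^2F|\le1$, so adding independent signs $\pm\rho/\sqrt d$ to the angles changes the expected objective by at most $\rho^2/2$.

**Keys that the landscape decodes.** Instead, we unlock each link with a key of polylogarithmic length, which a circuit can test. The key is encoded in a force acting on nearly $d$ coordinates. A convex quartic potential decodes the force, so every approximate equilibrium displays the key. Yet weak linear measurements of the force reveal almost nothing about the key until they cost nearly as much as learning the whole force.

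### 1.2 Further related work

Harrow and Napp (2021) introduced a black-box model for variational algorithms. They proved tight bounds for a family of 1-local observables whose objective is convex near the optimum. Sweke et al. (2020), Kungurtsev et al. (2022) and Ding et al. (2023) analyze stochastic gradient, simultaneous perturbation and coordinate methods. The first row of Table 1 is the argument of Ghadimi and Lan (2013) with one shot per step and step size $\epsilon^2/d$.

Nguyen, Mukherjee and Phan (2026) propose variance-reduced gradients for circuits, and we claim no priority for that idea. Ai et al. (2027) give matching bounds for the subtask of certifying individual gate updates. We know of no published lower bound that determines the total cost of (1).

Chain constructions for stationary points are due to Carmon et al. (2020) and Arjevani et al. (2020, 2023); Zhang and Li (2023) treat quantum queries. These use dimension polynomial in $1/\epsilon$ and functions that are not circuit objectives.

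Our construction borrows several other ideas:

- Gaussian blur erases periodic structure (Micciancio and Regev, 2007; see also Diakonikolas et al., 2017).
- A Hadamard transform frustrates coordinate queries (Aaronson, 2010).
- The minimizer of an energy can evaluate a neural network (Hopfield, 1984).
- Geometrically scaled phases encode a long interval (Kitaev, 1995).
- Paths can be embedded in landscapes, and variables can be made to imitate one another (Hubáček and Yogev, 2017; Babichenko and Rubinstein, 2021).

### 1.3 Paper organization

Section 2 defines the model, Section 3 states the results, and Section 4 lists open questions. Proofs are in Appendices A–D.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\partial_v$ for the derivative along $v$, and $\nabla_S$ for the gradient in the coordinates $S$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(d/\epsilon)$. For an angle $\phi$, let $|\phi\rangle=\cos(\phi/2)|0\rangle+\sin(\phi/2)|1\rangle$. For a vector of angles, $|\phi\rangle$ is the tensor product.

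## 2 Setup

**Function classes.** The class $\mathcal F_d$ consists of the objectives $F$ above with

$$U(\theta)=V_de^{-i\theta_dP_d/2}\cdots V_1e^{-i\theta_1P_1/2}V_0,$$

where the $P_j$ are Pauli operators and the $V_j$ are arbitrary unitaries. In each coordinate, $F$ and its partial derivatives have the form $a+b\cos\theta_j+c\sin\theta_j$. This gives the parameter-shift rule (Mitarai et al., 2018; see Mari et al., 2021, for higher orders):

$$\partial_jF(\theta)=\tfrac12\left[F(\theta+\tfrac\pi2e_j)-F(\theta-\tfrac\pi2e_j)\right].\tag{3}$$

Iterating (3) shows that every partial derivative, of any order, is bounded by $1$.

**Oracles.** A shot is an independent draw of (2). Outcomes in $[-1,1]$ reduce to this case by randomized rounding. Conversely, (2) is the outcome of measuring one ancilla after a fixed unitary that dilates the measurement $(I\pm O)/2$.

In our lower bound $U$ is public and only $O$ is unknown. There we allow *state queries*: the optimizer describes any density matrix $\rho$ and receives a sign with mean $\mathrm{Tr}(\rho O)$. These include shots. They also include Hadamard tests for derivatives, because measuring the test ancilla first leaves a known state.

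**Optimization protocol.** The optimizer may be adaptive and randomized, and has unlimited classical computation. Its output need not be a queried point.

## 3 Complexity of finding stationary points

### 3.1 Upper bounds

For independent uniform signs $b,b'$, the one-shot estimators

$$\widehat\partial_j(\theta)=b\,Y(\theta+\tfrac\pi2be_j),\qquad \widehat\partial_{ij}(\theta)=bb'\,Y(\theta+\tfrac\pi2be_i+\tfrac\pi2b'e_j)$$

are unbiased for $\partial_jF(\theta)$ and $\partial_i\partial_jF(\theta)$, including when $i=j$. Following Arjevani et al. (2020), we update the gradient by integrating the Hessian along each step. Along a coordinate the integrand is a sinusoid, so its midpoint value gives the integral exactly:

$$\partial_jF(\theta+he_i)-\partial_jF(\theta)=2\sin(h/2)\,\partial_i\partial_jF(\theta+\tfrac h2e_i).\tag{4}$$

**Algorithm 1: Greedy coordinate descent with Hessian corrections.**

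Set $\theta^{(0)}=0$, $\eta=\epsilon/2$, $T=\lceil17\epsilon^{-2}\rceil$ and $P=\lceil1/\epsilon\rceil$. Set $N_0=\lceil64\epsilon^{-2}\ln(20dT)\rceil$ and $N_1=\lceil N_0P\eta^2\rceil$. For $t=0,\dots,T-1$:

1. If $P$ divides $t$, set each $g_j$ to the mean of $N_0$ samples of $\widehat\partial_j(\theta^{(t)})$.
2. Otherwise write $\theta^{(t)}=\theta^{(t-1)}+he_i$. Add to each $g_j$ the mean of $N_1$ samples of $2\sin(h/2)\,\widehat\partial_{ij}(\theta^{(t-1)}+\frac h2e_i)$.
3. If $\|g\|_\infty\le3\epsilon/4$, return $\theta^{(t)}$.
4. Choose $i$ maximizing $|g_i|$ and set $\theta^{(t+1)}=\theta^{(t)}-\eta\,\mathrm{sign}(g_i)e_i$.

**Lemma 1.** *With probability at least $9/10$, every execution of step 3 has $\|g-\nabla F(\theta^{(t)})\|_\infty\le\epsilon/4$.*

**Theorem 1.** *For $F\in\mathcal F_d$ and $\epsilon\in(0,1/2)$, Algorithm 1 uses $O(d\epsilon^{-3}\log(d/\epsilon))$ shots. With probability at least $9/10$ it returns $\theta$ with $\|\nabla F(\theta)\|_\infty\le\epsilon$ and $F(\theta)\le F(0)$. Run with accuracy $\epsilon/\sqrt d$, it solves (1) using $O(d^{5/2}\epsilon^{-3}\log(d/\epsilon))$ shots.*

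### 3.2 Lower bounds

The conversion between norms in Theorem 1 looks wasteful. Our main theorem shows that at high precision it loses only logarithms.

**Theorem 2.** *There are absolute constants $C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\ln^C(1/\epsilon)\le d\le\epsilon^{-1/4}$. There is a circuit $U$ with $d$ angles such that, for every optimizer making at most*

$$\frac{d^{5/2}}{\epsilon^3\ln^C(1/\epsilon)}$$

*state queries, there is an observable $O$ with $\|O\|\le1$ for which the output $\hat\theta$ satisfies*

$$\Pr\left[\|\nabla F(\hat\theta)\|\le\epsilon\ \text{ and }\ F(\hat\theta)\le F(0)+10^{-4}\right]\le\tfrac1{10}.$$

The circuit contains only $Y$ rotations. Most qubits are *slow* and receive one rotation. A polylogarithmic number are *fast* and receive $d/\mathrm{polylog}(1/\epsilon)$ rotations each. The fast qubits hold a clock and the keys, and the slow qubits hold the decoder.

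Each run of rotations can instead be applied in parallel, by fanning the qubit out in the $Y$ eigenbasis and then undoing the fan-out. So depth $O(\log d)$ already suffices for $U$.

**Corollary 1.** *Let $q\in[2,\infty]$, let $\epsilon$ be sufficiently small, and let $\ln^C(1/\epsilon)\le d\le\epsilon^{-1/5}$. With the $\ell_q$ norm in (1), the shot complexity is $\widetilde\Theta(d^{1+3/q}\epsilon^{-3})$. For $q=\infty$, the lower bound holds even for a single layer of one-qubit rotations.*

## 4 Conclusion

Hessian-based variance reduction is optimal, up to logarithms, for training general circuits at high precision. Three questions remain.

**Moderate precision.** Theorem 2 needs $d\le\epsilon^{-1/4}$ so that the quartic decoder fits inside a bounded observable. Theorem 1 improves on $d^2\epsilon^{-4}$ until $d\approx\epsilon^{-2}$, and we do not determine the complexity for $d>\epsilon^{-1/4}$. The constant $C$ is also large and unoptimized.

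**Local observables.** Our observable is highly non-local. Local Hamiltonians may admit better rates.

**Coherent access.** State queries do not cover amplitude estimation or the gradient algorithm of Gilyén et al. (2019). What is the optimal rate in that model?

## Appendix A. Upper bounds

**Proof of Lemma 1.** Fix $t$ and $j$. By (4), the error in $g_j$ is a sum of martingale differences, one for each shot used for $g_j$ since the last reset. (Terms after termination are set to zero.) There are $N_0$ terms with conditional range $2/N_0$, and at most $PN_1$ with conditional range at most $2\eta/N_1$. The squared ranges sum to at most

$$4/N_0+4P\eta^2/N_1\le8/N_0.$$

By Azuma–Hoeffding, the error exceeds $\epsilon/4$ with probability at most $2e^{-N_0\epsilon^2/64}\le1/(10dT)$. A union bound finishes the proof. ∎

**Proof of Theorem 1.** On the event of Lemma 1, a returned point has $\|\nabla F\|_\infty\le\epsilon$. In step 4, $\partial_iF$ has the sign of $g_i$ and magnitude at least $\epsilon/2$. Since $|\partial_i^2F|\le1$, the step lowers $F$ by at least $\eta\epsilon/2-\eta^2/2=\epsilon^2/8$. Taking $T$ such steps would lower $F$ by more than $2$, so the algorithm returns. It uses at most $d(N_0\lceil T/P\rceil+N_1T)=O(dN_0/\epsilon)$ shots. ∎

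## Appendix B. Supporting technical results

For a Hermitian operator $A$, let $f_A(\phi)=\langle\phi|A|\phi\rangle$.

**Lemma 2.** *If $\|A\|\le1$, then $|\partial_vf_A|\le\|v\|$ and $|\partial_v^2f_A|\le2\|v\|^2$.*

**Proof.** The states obtained by shifting different subsets of the angles by $\pi$ are orthonormal, and

$$\partial_v|\phi\rangle=\tfrac12\sum_jv_j|\phi+\pi e_j\rangle,\qquad \partial_v^2|\phi\rangle=-\tfrac14\|v\|^2|\phi\rangle+\tfrac12\sum_{i<j}v_iv_j|\phi+\pi e_i+\pi e_j\rangle.$$

These vectors have norms at most $\|v\|/2$ and $\|v\|^2/2$. Apply the product rule. ∎

The next lemma lets us design the objective as if each angle could be used $m$ times. Let $0\preceq M\preceq I$ act on $m$ copies of a system of qubits, and let $\Sigma$ shift the copies cyclically. With $\kappa=10^{-3}$, define

$$\Pi=\frac1m\sum_{s=0}^{m-1}\Sigma^s,\qquad \bar M=\frac1m\sum_{s=0}^{m-1}\Sigma^{-s}M\Sigma^s,\qquad O=-\tfrac14\Pi-\kappa\bar M.\tag{5}$$

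Write $f=f_O$ and $G(\chi)=f_M(\chi,\dots,\chi)$.

**Lemma 3.** *Suppose $f(\phi)\le f(0)+10^{-4}$ and $\|\nabla f(\phi)\|\le\epsilon$. Then $\phi$ is within $10\epsilon$, modulo $2\pi$, of a point $(\chi,\dots,\chi)$ with $G(\chi)\ge G(0)-0.1-10\epsilon$. Moreover, for every set $S$ of coordinates of $\chi$,*

$$\kappa\|\nabla_SG(\chi)\|\le\sqrt m\,\|\nabla_{S\times[m]}f(\phi)\|+100m\sqrt{|S|}\,\epsilon^2.$$

**Proof.** The hypothesis on $f(\phi)$ gives $f_\Pi(\phi)\ge0.995$ and $f_{\bar M}(\phi)\ge G(0)-0.1$. Write $\phi=(\phi^1,\dots,\phi^m)$. Since $\Pi$ projects onto the fixed space of $\Sigma$,

$$Q_s:=\langle\phi|\Sigma^s|\phi\rangle=\prod_{j,b}\cos\frac{\phi_b^j-\phi_b^{j+s}}2\ge2f_\Pi(\phi)-1\ge0.99.$$

We have $\cos(t/2)\le e^{-t^2/8}$ on $[-\pi,\pi]$. Hence $\sum_j\mathrm{dist}(\phi^j,\phi^{j+s})^2\le0.09$, where distance is taken modulo $2\pi$. Averaging over $s$ gives an index $j'$ with $\sum_j\mathrm{dist}(\phi^j,\phi^{j'})^2\le0.09$.

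Choose representatives nearest to $\phi^{j'}$, let $\chi$ be their mean, and put $\eta=\phi-(\chi,\dots,\chi)$. Then $\|\eta\|\le0.3$ and $\sum_j\eta^j=0$. Differentiating the products $Q_s$ and using $t\tan t\ge t^2$ gives

$$-\partial_\eta f_\Pi(\phi)\ge\frac{0.99}{4m}\sum_{s,j}\|\eta^j-\eta^{j+s}\|^2=\frac{0.99}2\|\eta\|^2.$$

Any smooth shift-invariant function has zero derivative along $\eta$ at $(\chi,\dots,\chi)$. So Lemma 2 gives $|\partial_\eta f_{\bar M}(\phi)|\le2\|\eta\|^2$, and

$$\epsilon\|\eta\|\ge\partial_\eta f(\phi)\ge(0.99/8-2\kappa)\|\eta\|^2\ge\|\eta\|^2/10.$$

Thus $\|\eta\|\le10\epsilon$, and Lemma 2 gives the bound on $G(\chi)$.

Finally, $D_b=\sum_j\partial f/\partial\phi_b^j$ is shift-invariant and equals $-\kappa\partial_bG(\chi)$ at $(\chi,\dots,\chi)$. By (3) and Lemma 2, $|\partial_\eta^2D_b|\le2m\|\eta\|^2$. Taylor's theorem gives $|D_b(\phi)+\kappa\partial_bG(\chi)|\le100m\epsilon^2$. Cauchy–Schwarz completes the proof. ∎

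## Appendix C. Hiding a key in a force

Assume the hypotheses of Theorem 2, with $C$ large and then $\epsilon_0$ small. Let $\ell$ be the power of two in $[\ln(1/\epsilon),2\ln(1/\epsilon))$, and set

$$k=\ell^2,\quad R=\ell^{18},\quad\gamma=\ell^{-20},\quad\mu=\ell^{20}+1,\quad m=2\mu+4.$$

Let $n$ be the largest power of two with $3mn(R+1)\le d/2$. Then $n\ge d/\ell^{O(1)}$ and $n\ge\ell^{10}$.

A quantity is *negligible*, written $\mathrm{negl}$, if its magnitude is at most $\epsilon^{-O(1)}e^{-\Omega(\ell^2)}$. For vectors, $(\cdot,\cdot)$ denotes the inner product divided by the dimension, and $|\cdot|$ denotes the associated root-mean-square norm. Adjoints in this appendix refer to these inner products.

### C.1 The encoding

Let $V(t)=t^2/2+t^4/4$ and let $\sigma$ be the inverse of $V'$. The function $\sigma$ is odd and $1$-Lipschitz, and $\sigma'$ decreases to zero on $[0,\infty)$. So $\sigma''$ is odd, integrable and nonzero. By uniqueness of Fourier transforms, there is an absolute constant $\omega\ne0$ with

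$$J:=-\int\sigma''(t)\sin(\omega t)\,dt>0.$$

Let $\varphi$ be the $N(0,\ell^2)$ density. For $s\in[-1,1]$, let $\nu_s$ be the distribution with density $\varphi(t)(1+s\sin\omega t)$. Then $\mathbb E_{\nu_s}\sigma=\lambda s$, where

$$\lambda=\int\sigma\varphi\sin(\omega t)\,dt=-\omega^{-2}\int(\sigma\varphi)''\sin(\omega t)\,dt.$$

For standard normal $Z$, dominated convergence shows that both $\ell\int|\sigma'\varphi'|=\mathbb E[\sigma'(\ell Z)|Z|]$ and $\ell\int|\sigma\varphi''|=\mathbb E|\ell^{-1}\sigma(\ell Z)(Z^2-1)|$ tend to zero as $\ell\to\infty$. The remaining term gives $\ell\lambda\to J/(\omega^2\sqrt{2\pi})$. Hence $\lambda=\Theta(1/\ell)$.

Let $H$ be the orthogonal $n\times n$ Hadamard matrix, with entries $\pm n^{-1/2}$. Partition $[n]$ into equal groups $J_1,\dots,J_k$. We encode a key $a\in\{\pm1\}^k$ as a *force* $g\in\mathbb R^{n\times R}$ in three steps, each using independent draws:

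1. Draw $w_j\sim\nu_{a_b}$ for every $b\in[k]$ and $j\in J_b$.
2. Set $z=Hw+\ell^{-3}e$, where $e\sim N(0,I_n)$.
3. Draw $g_{il}\sim\nu_{s_i}$ for $i\in[n]$ and $l\in[R]$, where $s_i$ is $z_i/\ell^2$ clipped to $[-1,1]$.

### C.2 Weak measurements do not reveal the key

**Lemma 4.** *Let $a$ be uniform and let $g$ encode it. Suppose a player adaptively observes finitely many values $h_t^\top g+N(0,1)$, always keeping $\sum_t\|h_t\|^2\le n\ell^{-10}$. Then, given the transcript, every key has probability at most $2^{1-k}$.*

**Proof.** We use one observation twice. Let $L=e^{-Q}$, where $Q$ is a convex quadratic with $\partial_j^2Q\le\ell^{-2}$. With the other coordinates fixed, $L\varphi$ is proportional, in coordinate $j$, to a Gaussian density of variance at least $\ell^2/2$. The mean of $\sin\omega t$ under that density has magnitude at most $\iota=e^{-\omega^2\ell^2/4}$. So integrating $L$ against $\nu_s$ in coordinate $j$ gives $1\pm\iota$ times its integral against $\nu_0$.

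Fix a transcript, which fixes the $h_t$, and let $L(g)$ be its Gaussian likelihood. Put

$$S=\Big\{i\in[n]:\sum_{t,l}h_{t,il}^2>\ell^{-2}\Big\},\qquad\text{so that}\quad|S|\le n\ell^{-8}.$$

Apply the observation to each $g_{il}$ with $i\notin S$. This gives $\mathbb E[L(g)\mid z]=(1\pm\iota)^{nR}\Psi(z_S)$, where $\Psi\ge0$ does not depend on $a$.

Given $w$, the density of $z_S$ is proportional to $\exp(-\ell^6\|z_S-(Hw)_S\|^2/2)$. The quadratic here has second derivative $\ell^6|S|/n\le\ell^{-2}$ in each $w_j$. By the observation, the density of $z_S$ given $a$ is $(1\pm\iota)^n$ times a function independent of $a$.

So the likelihoods of the transcript under any two keys have ratio at most $\big(\frac{1+\iota}{1-\iota}\big)^{n(R+1)}\le2$. Apply Bayes' rule. ∎

### C.3 A convex potential decodes the key

For $u\in\mathbb R^{n\times R}$ and $v\in\mathbb R^n$, define

$$Au=\frac{\ell^2}{\lambda}H^\top\Big(\frac1R\sum_lu_{il}\Big)_{i\in[n]},\qquad Dv=\frac1\lambda\Big(\frac kn\sum_{j\in J_b}v_j\Big)_{b\in[k]}.$$

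Then $|Au|\le\ell^4|u|$ and $|Dv|\le\ell^2|v|$. Let $\bar V$ denote the average of $V$ over the coordinates of a vector. For $X=(u,v,y)$ with $y\in\mathbb R^k$, set

$$\mathcal E_g(X)=\bar V(u)-(g,u)+\gamma\big[\bar V(v)-(Au,v)\big]+\gamma^2\big[\tfrac12|y|^2-(Dv,y)\big].$$

**Lemma 5.** *The function $\mathcal E_g$ has a unique minimizer $X^*=(u^*,v^*,y^*)$, with the following properties.*

1. *At every $X$, we have $-\partial_{X^*-X}\mathcal E_g(X)\ge\frac12\big(|u-u^*|^2+\gamma|v-v^*|^2+\gamma^2|y-y^*|^2\big)$.*
2. *If $|g|\le2\ell$, then $|u^*|\le4\ell$, $|v^*|\le8\ell^5$ and $|y^*|\le8\ell^7$.*
3. *If $g$ encodes $a$, then, except with negligible probability, $|g|\le2\ell$ and $a_by_b^*\ge3/4$ for all $b$.*

We call $(a,g)$ *good* if the conclusions of part 3 hold.

**Proof.** Since $V''\ge1$, the second derivative of $\mathcal E_g$ in a direction $(u,v,y)$ is at least

$$|u|^2+\gamma|v|^2+\gamma^2|y|^2-2\gamma\ell^4|u||v|-2\gamma^2\ell^2|v||y|\ge\tfrac12\big(|u|^2+\gamma|v|^2+\gamma^2|y|^2\big).$$

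This proves existence, uniqueness and part 1. The optimality conditions are

$$u^*=\sigma(g+\gamma A^*v^*),\qquad v^*=\sigma(Au^*+\gamma D^*y^*),\qquad y^*=Dv^*.\tag{6}$$

Part 1 at $X=0$ gives $|u^*|\le2|g|$. If $|g|\le2\ell$, then (6) gives $|v^*|\le4\ell^5+\gamma\ell^4|v^*|$, and part 2 follows.

The density of $\nu_s$ is at most $2\varphi$. So a draw from $\nu_s$, and its image under $\sigma$, have sub-Gaussian norm $O(\ell)$. The draw has negligible mean $s\omega\ell^2e^{-\omega^2\ell^2/2}$ and second moment $\ell^2$. By Hoeffding's and Bernstein's inequalities, except with negligible probability, we have $|e|\le2$, $|g|\le2\ell$, $\|z\|_\infty\le\ell^2$, and for all $i,b$,

$$\Big|\frac1R\sum_l\sigma(g_{il})-\frac{\lambda z_i}{\ell^2}\Big|\le\frac{\ell^2}{\sqrt R}=\ell^{-7},\qquad\Big|\frac kn\sum_{j\in J_b}\sigma(w_j)-\lambda a_b\Big|\le\ell^2\sqrt{\frac kn}\le\ell^{-2}.$$

On this event $|A\sigma(g)-w|\le3\ell^{-3}$. From (6) and part 2 we get $|u^*-\sigma(g)|\le8\ell^{-11}$, and then

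$$|v^*-\sigma(w)|\le8\ell^{-7}+3\ell^{-3}+8\ell^{-11}\le4\ell^{-3}.$$

Therefore $|y_b^*-a_b|\le\lambda^{-1}(4\sqrt k\,\ell^{-3}+\ell^{-2})=O(1/\ell)$. ∎

## Appendix D. Lower bounds

Set

$$\epsilon_1=\frac{\ell^{23}\epsilon}{\sqrt d},\qquad\delta=\ell^{42}\epsilon_1,\qquad T=\Big\lfloor\frac1{32\ell^3\delta}\Big\rfloor,\qquad r=4\ell.$$

Our system consists of $m$ copies of a block of qubits. A block has $r$ *clock* qubits and three *registers* of $nR+n+k$ qubits each, indexed modulo $3$.

Write the angles of a block as $\chi=(c,\alpha)$, where $c$ is the clock part. Put $x=\sin\alpha$ coordinatewise. Define $X^{(j)}=(u^{(j)},v^{(j)},y^{(j)})$ by writing the part of $x$ in register $j$ as

$$\big(u^{(j)}/d,\ v^{(j)}/d,\ \ell^{-9}y^{(j)}\big).$$

The clock and $y$ qubits are *fast*. The $u$ and $v$ qubits are *slow*.

### D.1 The clock

Let $\beta=(1,\frac12,\dots,2^{1-r})$, so $\|\beta\|\le2$.

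**Lemma 6.** *There are operators $E_0,\dots,E_{2T+1}\succeq0$ on the clock qubits, with $\sum_tE_t\preceq I$, and functions $q_{-1},\dots,q_{2T+1}\ge0$ of $c$, such that the expectations $\pi_t(c)$ of $E_t$ in $|c\rangle^{\otimes m}$ satisfy:*

1. *$\pi_0(0)\ge0.89$.*
2. *$\partial_\beta\pi_t=q_{t-1}-q_t$ and $\sum_tq_t\ge\sum_t\pi_t$.*
3. *For each $c$ there is an integer $t_*$ for which $\sum_{|t-t_*|\ge2}\pi_t$ and $\sum_{t\notin\{t_*-1,t_*\}}q_t$ are negligible.*

**Proof.** Measure each clock qubit with the measurement $\pi^{-1}|\psi\rangle\langle\psi|\,d\psi$, $\psi\in[0,2\pi)$. On $|c_b\rangle$ the outcome has density $(1+\cos(\psi-c_b))/2\pi$. Estimate $c_b$ by the argument of the sum of $e^{i\psi}$ over its $m$ copies. The estimate is $c+\xi$, where the law of $\xi$ has a density and does not depend on $c$. Since $\mathbb Ee^{i(\psi-c_b)}=1/2$, Hoeffding's inequality gives $\|\xi\|_\infty\le0.1$ except with negligible probability.

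Consider the tube

$$\mathcal T=\{\tau\beta+o:\ -1\le\tau\le2T+2,\ o_1=0,\ \|o\|_\infty\le0.2\}\pmod{2\pi}.$$

If $1<|\Delta|\le2T+3$, then some coordinate of $\Delta\beta$ has magnitude in $(1,\pi]$: take the first whose magnitude is at most $\pi$, which exists because $2T+3\le\pi2^{r-1}$. Together with $o_1=0$, this separation property shows that each point of $\mathcal T$ has a unique time $\tau$.

Let $\Lambda_t=\max\{0,1-|\tau-t|\}$ on $\mathcal T$, and $\Lambda_t=0$ elsewhere. Let $E_t$ be the integral of $\Lambda_t$ against the measurement. Then $\pi_t(c)=\mathbb E\Lambda_t(c+\xi)$, and part 1 follows.

Let $q_t$ be the probability that $c+\xi\in\mathcal T$ with time in $(t,t+1)$. A line in direction $\beta$ enters the tube at time $-1$ and leaves at time $2T+2$. Every $\Lambda_t$ vanishes at these times, so it is $1$-Lipschitz along the line. Integer times have probability zero, and dominated convergence gives part 2.

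Finally, by the separation property, any two points $c+\xi\in\mathcal T$ with $\|\xi\|_\infty\le0.1$ have times within $1$. Their first coordinates then show that the times are within $0.2$. Round one such time to get $t_*$, or choose $t_*$ arbitrarily if there is none. ∎

### D.2 The hard observable

Fix good pairs $(a_s,g_s)$ for $s\in[T]$. Put $g_{-1}=g_0=g_{T+1}=0$ and $s(t)=\lfloor t/2\rfloor$. We define three operators on disjoint sets of register qubits.

**The wall.** On each of the first $\mu$ copies, test whether all register qubits are zero. Let $\mathsf W$ project onto at least $0.9\mu$ successes. Its expectation in $|\chi\rangle^{\otimes m}$ is

$$W=\Pr[\mathrm{Bin}(\mu,\Phi)\ge0.9\mu],\qquad\Phi=\prod_i\cos^2(\alpha_i/2).$$

**The gates.** On the next $\mu$ copies, measure the Pauli operator $\mathsf X$ on the $y$ qubits of register $s$. Take coordinatewise majorities to get $\hat a\in\{\pm1\}^k$. Let $\mathsf G_s$ project onto $\hat a=a_s$. Its expectation is

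$$\Gamma_s=\prod_{b=1}^k\Pr\Big[\mathrm{Bin}\Big(\mu,\tfrac12+\tfrac12\ell^{-9}a_{s,b}\,y_b^{(s)}\Big)>\mu/2\Big].$$

For $s=0$ we take $\mathsf G_0=I$ and $\Gamma_0=1$.

**The reward.** Define the polynomial

$$B_t(x)=\frac12+\delta\Big(\ell^3t-\sum_{|s-s(t)|\le1}\mathcal E_{g_s}(X^{(s)})\Big).$$

It has degree four. To get an operator $\mathsf B_t$ on the last four copies, replace each monomial $x_{i_1}\cdots x_{i_p}$ by $\mathsf X_{i_1}\otimes\cdots\otimes\mathsf X_{i_p}$, with one factor per copy. In the linear terms, which contain the forces, use $\mathsf P\mathsf X_i\mathsf P$ instead. Here $\mathsf P$ projects the register qubits of that copy onto Hamming weight at most $\mu$.

The absolute values of the nonconstant coefficients of $B_t$ sum to at most

$$\delta\ell^{O(1)}d^4=\ell^{O(1)}\epsilon d^{7/2}\le\ell^{O(1)}\epsilon^{1/8}\le\tfrac18.$$

Also $\delta\ell^3t\le1/8$. So $B_t$ and the spectrum of $\mathsf B_t$ lie in $[1/4,3/4]$. Set

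$$M=\sum_{t=0}^{2T+1}E_t\otimes\mathsf W\otimes\mathsf G_{s(t)}\otimes\mathsf B_t,$$

and define $O$ by (5). Then $0\preceq M\preceq I$, $\|O\|\le1/2$ and $G(0)\ge0.445$.

We record two facts about the truncation $\mathsf P$. First, every state $\rho$ satisfies

$$\sum_i\mathrm{Tr}(\rho\,\mathsf P\mathsf X_i\mathsf P)^2\le4\mu.\tag{7}$$

Indeed, let $\mathsf L_i=|0\rangle\langle1|$ on qubit $i$. For unit vectors $h$ and $\psi$, Cauchy–Schwarz gives $\|\sum_ih_i\mathsf L_i\mathsf P\psi\|^2\le\sum_i\|\mathsf L_i\mathsf P\psi\|^2\le\mu$. Hence $\|\sum_ih_i\mathsf P\mathsf X_i\mathsf P\|\le2\sqrt\mu$, which implies (7).

Second, $\langle\alpha|\mathsf P\mathsf X_i\mathsf P|\alpha\rangle=x_i\Pr[Z_i<\mu]$, where $Z_i$ is the Hamming weight of the other register qubits. If $\Phi\ge3/4$, then $\mathbb EZ_i\le-\ln\Phi<1$, so $\Pr[Z_i\ge\mu-1]\le1/(\mu-1)!$. This also bounds each partial derivative of $\Pr[Z_i<\mu]$. So wherever $\Phi\ge3/4$,

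$$G=\sum_t\pi_tG_t,\qquad G_t:=W\Gamma_{s(t)}B_t,\tag{8}$$

up to negligible errors in value and gradient.

### D.3 Stationary points display the last key

**Lemma 7.** *Suppose $G(\chi)\ge1/3$, $\|\nabla_{\rm fast}G(\chi)\|\le\epsilon_1$ and $\|\nabla_{\rm slow}G(\chi)\|\le\sqrt d\,\epsilon_1$. Then $a_{T,b}\,y_b^{(T)}\ge1/2$ for all $b$.*

**Proof.** The tail $\Pr[\mathrm{Bin}(\mu,p)\ge j]$ is increasing in $p$, with derivative $\mu\Pr[\mathrm{Bin}(\mu-1,p)=j-1]$. If $p\ge j/\mu+\ell^{-9}/5$, Hoeffding's inequality shows that the tail is $1-\mathrm{negl}$ and its derivative is negligible. We then call it *saturated*.

Since $W\ge G\ge1/3$, we have $\Phi\ge3/4$. So (8) applies, and $\cos\alpha_i\ge1/2$ for every $i$. We can therefore use $x$ as coordinates. In them, $\Phi=\prod_i\frac12\big(1+\sqrt{1-x_i^2}\big)$ is log-concave.

Take $t_*$ from Lemma 6 and let $I=\{t_*-1,t_*,t_*+1\}\cap[0,2T+1]$. Put $p_t=\pi_tW\Gamma_{s(t)}$ and $p=\sum_{t\in I}p_t$. By (8), $p\ge1/4$.

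*Step 1: the registers are near equilibrium.* Each $B_t$ applies exactly one force to register $j$. Let $\bar g_j$ be the average of these forces over $t\in I$, with weights $p_t/p$. Then $|\bar g_j|\le2\ell$. The values of $s(t)$ on $I$ differ by at most one, so for $s\in s(I)$ the average force on register $s$ is exactly $g_s$.

Let $x^*$ be the point at which each register $j$ minimizes $\mathcal E_{\bar g_j}$. By Lemma 5(2), $\|x^*\|=O(1/\ell)$, so $\Phi(x^*)\ge0.95$. Define

$$\varrho^2=\sum_{j}\big(|u^{(j)}-u^{*(j)}|^2+|v^{(j)}-v^{*(j)}|^2+|y^{(j)}-y^{*(j)}|^2\big).$$

Let a dot denote the derivative in the fixed direction $x^*-x$.

If $\Phi(x)\le\Phi(x^*)$, log-concavity gives $\dot W\ge0$. Otherwise $W$ is saturated. Now consider a factor of $\Gamma_s$, where $s\in s(I)$ and $s\ge1$. If $a_{s,b}y_b^{(s)}\le a_{s,b}y_b^{*(s)}$, its derivative is nonnegative. Otherwise it is saturated, because $(a_s,g_s)$ is good.

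Terms with $t\notin I$ contribute negligibly. Since $B_t\ge0$ and $\mathcal E_g$ is affine in $g$, Lemma 5(1) gives

$$\dot G\ge\sum_{t\in I}p_t\dot B_t-\mathrm{negl}\ge\tfrac12p\delta\gamma^2\varrho^2-\mathrm{negl}\ge\tfrac18\ell^2\epsilon_1\varrho^2-\mathrm{negl}.$$

On the other hand, $|\dot\alpha_i|\le2|\dot x_i|$. So the slow part of $\dot\alpha$ has norm at most $2\varrho/\sqrt d$, and the fast part has norm at most $2\varrho$. The hypotheses give $\dot G\le4\epsilon_1\varrho$. Hence $\varrho\le33\ell^{-2}$.

It follows that $|u^{(j)}|\le5\ell$ for every $j$. For $s\in s(I)$ with $s\ge1$, we also get

$$a_{s,b}\,y_b^{(s)}\ge\tfrac34-\sqrt k\,\varrho\ge\tfrac12\quad\text{for all }b,\qquad\text{and so}\quad\Gamma_s=1-\mathrm{negl}.$$

*Step 2: the clock is at the end.* It remains to show that $T\in s(I)$. Suppose not. Since $I$ is nonempty, $t_*+1\le2T-1$. With $G_{-1}=G_{2T+2}=0$, Lemma 6 and (8) give

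$$\partial_\beta G=\sum_{t=-1}^{2T+1}q_t(G_{t+1}-G_t)+\mathrm{negl}.$$

Only $t\in\{t_*-1,t_*\}$ contribute non-negligibly, and their weights sum to at least $1/4$. For such $t\ge-1$ we have $t+1\in I$, so $\Gamma_{s(t+1)}=1-\mathrm{negl}$.

For $t\ge0$, at most one force changes between $B_t$ and $B_{t+1}$. Hence $B_{t+1}-B_t\ge\delta(\ell^3-20\ell^2)\ge\delta$, and $G_{t+1}-G_t\ge W\delta-\mathrm{negl}$. The last bound also holds for $t=-1$, because $B_0\ge1/4$.

Thus $\partial_\beta G\ge\delta/13$. This contradicts $|\partial_\beta G|\le2\epsilon_1$. ∎

### D.4 The keys must be found in order

Draw independent uniform keys $a_1,\dots,a_T$, encode them independently, and consider the following game. In each round the player makes a guess $(s,\hat a)$ and learns whether $\hat a=a_s$. Guesses with $s=0$ always count as correct.

After a correct guess, the player may observe $h^\top g_{s'}+N(0,1)$ once for each $s'\in[T]$ with $|s'-s|\le1$. It chooses each vector $h$ freely, subject to $\|h\|\le h_0$.

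**Lemma 8.** *If $N\le\epsilon^{-4}$ and $3Nh_0^2\le Tn\ell^{-10}$, then the probability of guessing $(T,a_T)$ within $N$ rounds is negligible.*

**Proof.** Call $s$ *exhausted* once the vectors used to observe $g_s$ have $\sum\|h\|^2>n\ell^{-10}$. Call a correct guess *lucky* if its index $s\ge1$ is not yet exhausted.

Fix $s$, the player's randomness, and all the other keys and forces. Modify the game so that it rejects every guess with index $s$ and stops just before $s$ would be exhausted. The two games agree until that stop or the first lucky guess with index $s$. Lemma 4 applies to the modified game, so such a guess occurs with probability at most $N2^{1-k}$. Summing over $s$, the probability of any lucky guess is negligible.

Suppose there is no lucky guess and the player guesses $(T,a_T)$. For $s\in[T]$, consider the first correct guess with index $s'\ge s$. The index $s'$ is exhausted, so $g_{s'}$ was observed earlier. Earlier correct guesses had index at most $s-1$, so they gave access only to forces with index at most $s$. Hence $s'=s$.

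So all $T$ indices are exhausted. This requires $3Nh_0^2>Tn\ell^{-10}$, a contradiction. ∎

### D.5 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Give each slow qubit one $Y$ rotation. Give each fast qubit

$$K=\Big\lfloor\frac d{2m(r+3k)}\Big\rfloor\ge d\ell^{-24}$$

consecutive $Y$ rotations with separate angles. This uses at most $d$ angles, and the rest act on an idle qubit. Then $F(\theta)=f(\phi)$, where $\phi$ lists the total angle on each qubit, and

$$\|\nabla F\|^2=K\|\nabla_{\rm fast}f\|^2+\|\nabla_{\rm slow}f\|^2.$$

Draw the keys and forces as in Section D.4. By Lemma 5, all pairs are good except with negligible probability. On that event, build $O$ as in Section D.2.

*A successful output reveals $a_T$.* Suppose $\hat\theta$ meets both conditions in the theorem. Lemma 3 gives a point $\chi$ with $G(\chi)\ge1/3$. Since $d\epsilon\le1$,

$$\|\nabla_{\rm fast}G\|\le\kappa^{-1}\big(\sqrt{m/K}\,\epsilon+100m\sqrt d\,\epsilon^2\big)\le\epsilon_1,$$

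and likewise $\|\nabla_{\rm slow}G\|\le\sqrt d\,\epsilon_1$. So Lemma 7 applies. The angles of the first copy are within $10\epsilon<\ell^{-9}/2$ of $\chi$, modulo $2\pi$. Hence the signs of their sines on the $y$ qubits of register $T$ form the key $a_T$.

*One round of the game simulates a state query.* Given $\rho$, the player applies a uniformly random cyclic shift. It then classically simulates the clock measurement, the wall test, and the majority measurement on register $s(t)$, where $t$ is the clock outcome. None of these measurements depends on the keys or forces. Let $\hat a$ be the majority string, and let $\rho'$ be the conditional state of the register qubits in the last four copies.

If the clock returns a time $t$ and the wall test passes, the player guesses $(s(t),\hat a)$. Define

$$\mathsf m=-\tfrac14\mathrm{Tr}(\rho\Pi)-\kappa\,\mathrm{Tr}(\rho'\mathsf B_t)\,\mathbf 1\{\text{a correct guess was made}\}.$$

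For good pairs, $|\mathsf m|\le1/2$, and the mean of $\mathsf m$ over the simulated measurements is $\mathrm{Tr}(\rho O)$.

Moreover, $\mathsf m$ is a known constant plus at most three terms $\ell^{-1}h_{s'}^\top g_{s'}$, with $|s'-s(t)|\le1$ and $h_{s'}$ known. By (7),

$$\|h_{s'}\|\le h_0:=\ell\kappa\delta\cdot\frac d{nR}\cdot2\sqrt\mu\le\ell^{O(1)}\delta.$$

So the allowed observations give the player $\mathsf m$ plus centered Gaussian noise of variance at most $3/\ell^2$. It clips this value to $[-1,1]$ and returns a random sign with that mean. Clipping introduces only negligible bias.

*Counting.* An optimizer with $N-1<\epsilon^{-4}$ queries is thus simulated with negligible total variation error. One more round turns a successful output into the guess $(T,a_T)$. By Lemma 8, success has negligible probability whenever

$$N\le\frac{Tn\ell^{-10}}{3h_0^2},\qquad\text{and}\qquad\frac{Tn\ell^{-10}}{3h_0^2}\ge\frac d{\ell^{O(1)}\delta^3}=\frac{d^{5/2}}{\ell^{O(1)}\epsilon^3}.$$

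For large $C$, the budget in the theorem meets this condition and is below $\epsilon^{-4}$. By averaging, some choice of good pairs has success probability at most $1/10$. ∎

**Proof of Corollary 1.** For the upper bound, run Algorithm 1 with accuracy $\epsilon d^{-1/q}$. For the lower bound, $\|\nabla F\|_q\le\epsilon$ implies $\|\nabla F\|\le\epsilon':=d^{1/2-1/q}\epsilon$. Since $\epsilon'\le d^{-4}$, Theorem 2 applies with accuracy $\epsilon'$.

Finally, $\|\nabla F\|_\infty=\|\nabla f\|_\infty$ in our construction. So for $q=\infty$ we may merge each run of rotations into one, and pad with idle qubits, without changing the task. ∎
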